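# Minimax Rates for Online Distributed Zeroth-Order Optimization with Strongly Pseudoconvex Costs and No Hessian Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of agents minimizes a time-varying strongly pseudoconvex sum of costs, and each agent sees one noisy function value per round. The regret bound of Yan, Ma and Lu for this problem has a constant that depends on the Hessians of the costs. We ask what can be guaranteed without that dependence, and answer the question up to logarithmic factors in every fixed dimension $M\ge2$. If the minimizers travel a distance at most $\Gamma\in[1,T]$ in $T$ rounds, the minimax cumulative distance to them is $T^{5/6}\Gamma^{1/6}$. The minimax dynamic regret is $T^{1-p_M}\Gamma^{p_M}$, where $p_M=(M+4)/\max\{5M+10,\,6M+6\}$. Thus strongly pseudoconvex costs are polynomially harder than convex costs, and the worst case changes its form at dimension four. The exponent of $T$ increases with the dimension, but only to $5/6$.

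**Keywords** multi-agent systems; strongly pseudoconvex function; single-point feedback; dynamic regret; minimax rate

## 1 Introduction

In online distributed optimization, agents cooperate to follow the minimizer of a changing sum of local costs. When gradients are unavailable, they must do so from noisy function values. A standard measure of difficulty is the path length $\Gamma_T$ of the minimizers.

Convex costs have been studied thoroughly. A single-point gradient estimator is analyzed in [1], and a cutting-plane method with noisy values is given in [2]. In [3], dynamic regret $O(T^{3/4}(1+\Gamma_T)^{1/2})$ is obtained. In [4], the rate is improved to $\tilde O(T^{2/3}\Gamma^{1/3})$ for a known budget $\Gamma\ge\max\{1,\Gamma_T\}$. These results need no bound on second derivatives. For general Lipschitz costs, by contrast, the regret exponents tend to one as the dimension grows [5, 6].

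Pseudoconvex costs lie between these classes. Weakly pseudoconvex costs are treated in [7] using gradients or exact values. In [8], a distributed gradient method is given for strongly pseudoconvex sums. Yan, Ma and Lu [9] replace the gradients by single-point estimates. They bound the cumulative distance to the minimizers, and hence the dynamic regret, by $O(T^{5/6}\sqrt{(1+\Gamma_T)\ln T})$.

However, the constant in [9] contains the supremum of the Hessian norms, which the assumptions there do not control. Convex problems need no such quantity, so it is natural to ask what strong pseudoconvexity gives without it. To our knowledge this question has not been considered.

In this paper we determine both minimax rates. For bounded $\Gamma_T$, the exponent $5/6$ of [9] is attainable for the distance without any Hessian bound, and it is then optimal. The optimal regret has a smaller exponent, which depends on the dimension. Both bounds are sublinear up to $\Gamma_T=T/\mathrm{polylog}\,T$, whereas [9] needs $\Gamma_T=o(T^{1/3}/\ln T)$.

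Several ingredients have precedents. Lee and Valiant [10] compute cuts from smoothed values of a fixed star-convex function, and they identify the difficulty caused by thin search regions. Hiding a narrow well is the usual lower-bound device for Lipschitz bandits [5]. Matching the moments of two priors comes from functional estimation [11]. The new points are a cutting-plane method whose error grows only linearly with the drift, a reduction of the remaining search to one dimension, and a construction in which tiny movements of one coordinate of the minimizer conceal all the others.

Section 2 gives the model and the algorithms. Section 3 states and proves the results. Section 4 works through an example, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive constants that depend only on the parameters $n,G,\Lambda,o,C_1,\delta_1$ below, and so on $M$. We write $X\lesssim Y$ for $X\le C(\ln T)^CY$, where $T\ge3$. Total variation distance is denoted by TV.

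## 2 Problem Formulation

### 2.1 Basic Graph Theory

Agents $1,\dots,n$ communicate over a time-varying digraph.

**Assumption 1** For every $k$, the union of the graphs at times $kG,\dots,(k+1)G-1$ is strongly connected.

If a message is relayed, each such period informs at least one new agent. The message therefore reaches everyone within $nG$ rounds.

### 2.2 Online Distributed Pseudoconvex Optimization

Twice differentiable costs $g_i^t:\Lambda\to\mathbb R$ are fixed in advance, and $g^t=\sum_ig_i^t$. At time $t=1,\dots,T$, agent $i$ chooses a state $\mu_i(t)\in\Lambda$ and a query point $y\in\Lambda$. It observes one value $F_i^t(y;\zeta_{i,t})$, with fresh noise and mean $g_i^t(y)$.

**Assumption 2** $\Lambda\subset\mathbb R^M$ is a convex body and $M\ge2$. We normalize so that $0\in\operatorname{int}\Lambda$ and $\operatorname{diam}\Lambda\le1$.

**Assumption 3** There is $o>0$ such that, for all $t$ and $p,q\in\Lambda$, $\langle\nabla g^t(p),q-p\rangle\ge0$ implies $\langle\nabla g^t(q),q-p\rangle\ge o\|q-p\|^2$.

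**Assumption 4** $|F_i^t|\le C_1$ and $\|\nabla g_i^t\|\le\delta_1$. We put $L=n\delta_1$.

Taking $p$ to be the minimizer $\mu^*(t)$ of $g^t$ gives
$$\langle\nabla g^t(y),y-\mu^*(t)\rangle\ge o\|y-\mu^*(t)\|^2,\qquad y\in\Lambda.\tag{1}$$
In particular, $g^t$ increases along rays from $\mu^*(t)$. Let $\Gamma_T=\sum_{t<T}\|\mu^*(t+1)-\mu^*(t)\|$. The tracking error and dynamic regret are
$$D_i(T)=\sum_{t=1}^T\|\mu_i(t)-\mu^*(t)\|,\qquad R_i(T)=\sum_{t=1}^T\big(g^t(\mu_i(t))-g^t(\mu^*(t))\big).$$

**Remark 1** These are the quantities bounded in (34) and (35) of [9]. Assumption 3 is the one in [9], with a misprinted sign corrected. As in [9], cost is charged at the states and not at the query points. Our queries stay in $\Lambda$, but they need not be close to the states.

### 2.3 Online Distributed Algorithms

We describe centralized procedures that make $P\le C\ln^2T$ queries per round. Given the past, the answer to a query $y$ must have mean $g^t(y)$ and modulus at most $\bar C=nPC_1$.

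The network simulates such a procedure using a common random seed, which is relayed at the start. One of the $P$ queries is selected uniformly, and all agents evaluate it. That query receives the answer $P\sum_iF_i^t$, and the others receive $0$. Relaying makes the sum known within $nG$ rounds. As in [12], the agents therefore run one copy of the procedure on each residue class of time modulo $nG$. Each copy is tuned for horizon $T$, is stopped early, and sees path length at most $\Gamma_T$. The simulation multiplies our bounds by $nG$ and adds a constant.

Fix a smooth even probability density $\varphi$ supported in $\frac1{4M}\mathbb B$. For each of the $2M$ signed coordinate vectors $e$, put
$$\varphi_e(y)=(1+4M\langle e,y\rangle)\varphi(y),\qquad k_e(y,\xi)=-\operatorname{vol}(\mathbb B)\operatorname{div}_y\big(\varphi_e(y)(\xi-y)\big).$$
Each $\varphi_e$ is a probability density, and $k_e$ is affine in $\xi$. Since $\sum_e\varphi_e(y)(e/4-y)=0$,
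$$\sum_ek_e(y,e/4)=0.\tag{2}$$
Let $\sigma=C\bar C\sqrt{\ln T}\ge1$. The constants $C_3,C_4\ge1$ below are fixed in the proof of Lemma 2.

**Algorithm 1** (localization; parameters $T^{-1}\le\rho\le1$ and $W\ge\rho^2$). Start with $K_0=\Lambda$. At stage $k=0,1,\dots$ do the following.

1. Compute the John ellipsoid of $K_k$, so that $z+A\mathbb B\subset K_k\subset z+MA\mathbb B$ with $A$ positive definite. Let $\lambda$ and $w$ be the largest and smallest eigenvalues of $A$, and let $\nu$ be a unit eigenvector for $w$. Write $[u]=A^{-1}(u-z)$.
2. If $w\le W$, report the *slab* $(z,\nu)$ and stop. Otherwise, if $\lambda\le\rho$, report the *ball* $z$ and stop.
3. Put $\Theta=C_4\sigma^2/\lambda^2$. In successive rounds query $z+AY_t$, with $Y_t$ uniform in $\mathbb B$. From the answers $F_t$ form $\hat S_{m,e}(\xi)=\sum_{t\le m}F_tk_e(Y_t,\xi)$, counting rounds within the stage. As soon as $\max_{\|\xi\|\le1/2}\hat S_{m,e}(\xi)\ge2\Theta$ for some $e$, set $f_k(u)=\hat S_{m,e}([u])/\Theta$.
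4. *Abort* if this has not happened by $m=\lceil C_3\Theta/\lambda^2\rceil$, or if the *core* $\{u\in\Lambda:f_j(u)\le1\text{ for all }j\le k\}$ is empty. On aborting, report the slab $(z,\nu)$. Otherwise set $K_{k+1}=\{u\in K_k:f_k(u)\le2\}$.

A run is allotted $\tau(\rho)=\lceil C\sigma^2\rho^{-4}\ln T\rceil$ rounds. If it is unfinished by then, it reports the ball $0$.

Given a budget $\Gamma\in[1,T]$, set
$$v=\Gamma/T,\qquad p_M=\frac{M+4}{\max\{5M+10,\,6M+6\}},\qquad H=v^{p_M}.$$
Let $\rho_k=2^{-k}v^{1/6}$ and $W_k=v\rho_k^{-4}$ for $0\le k\le k^*$, where $k^*$ is the first index with $\rho_k\le v^{1/5}$. Then
$$W_0=\rho_0^2,\qquad\rho_k^2\le W_k\le32\rho_k,\qquad W_{k^*}\ge\rho_{k^*}.$$
At each scale $k$, restart Algorithm 1 with parameters $(\rho_k,W_k)$ every $\tau(\rho_k)$ rounds. Each report is in force during the following period. In the first period, the ball $0$ is in force. Let $z_k(t)$ be the point in force at time $t$.

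**Algorithm 2** (regret minimization). Keep an *anchor* $a\in\mathbb R^M$, initially $0$, and let $\eta=c/\ln T$. Divide time into blocks of length $B$, the first of which starts at a uniformly random time in $\{1,\dots,B\}$. Outside complete blocks, play $0$. In each complete block do the following.

1. Let $k$ be the largest scale whose current report is a ball, always counting scale $0$ as a ball. Call its point $z$. Let $(z',\nu)$ be the slab at scale $k+1$. If $k=k^*$, take $z'=z$ and any unit vector $\nu$. Choose a coordinate $l$ with $|\nu_l|\le1/\sqrt2$, and define
$$V(u)=\frac{H\|u-z\|}{\rho_k+H}+\frac{H|\langle\nu,u-z'\rangle|}{W_k+H},\qquad V_s(u)=V(u)+|u_l-s|.$$
For $|s|\le4$, let $\mathcal N_s\subset\Lambda$ be a smallest set that has a point within distance $\eta(H+V_s(u))/(4L+12)$ of every $u\in\Lambda$.
2. Choose the states by exponential weights over $\mathcal N_{a_l}$, as in Lemma 1(a).
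3. Draw uniformly a sign $\pm$, a pair $r\le\ell$ from $\mathcal D=\{H,2H,4H,\dots\}\cap(0,1]$, and then $b\in[\ell,2\ell]$. Put $s_1=a_l\pm b$ and $s_2=a_l\pm(b+r)$. During the block, compute the estimates $\hat g$ of Lemma 1(b) on $\mathcal N_{s_1}$ and $\mathcal N_{s_2}$. Let
$$U^\pm(s)=\min_{y\in\mathcal N_s}\{\hat g(y)+V_s(y)\pm\eta(H+V_s(y))\},\qquad\delta=\frac{\ell}{2r}\big(U^-(s_1)-U^+(s_2)\big)_+.$$
4. Move $a_l$ by $\delta$ in the drawn direction, and project it onto $\{u_l:u\in\Lambda\}$.

Here $B=\lceil C\bar C^2N\ln(NT)/(\eta H)^2\rceil$, where $N$ is the bound on $|\mathcal N_s|$ in Lemma 3.

## 3 Main Results

**Theorem 1** *Let Assumptions 1–4 hold, let $1\le\Gamma\le T$, and suppose $\Gamma_T\le\Gamma$. For every agent $i$:*

*(i) Playing $z_0(t)$ gives $\mathbb E D_i(T)\lesssim T^{5/6}\Gamma^{1/6}$.*

*(ii) Algorithm 2 gives $\mathbb ER_i(T)\lesssim T^{1-p_M}\Gamma^{p_M}$. This bound is also attainable without knowing $\Gamma$.*

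**Theorem 2** *There is $o_0=o_0(\Lambda,C_1,\delta_1)>0$ such that the following holds for $o\le o_0$, all sufficiently large $T$, and $1\le\Gamma\le T$. For every algorithm, even a centralized one, and every agent $i$, there are instances satisfying Assumptions 2–4 with $\Gamma_T\le\Gamma$ on which, respectively,*
$$\mathbb ED_i(T)\gtrsim T^{5/6}\Gamma^{1/6},\qquad\mathbb ER_i(T)\gtrsim T^{1-p_M}\Gamma^{p_M}.$$
*In the first instance every $g^t$ is strongly convex.*

**Remark 2** Since $p_M\le3/10<1/3$, the rate of [4] for convex costs is unattainable for strongly pseudoconvex costs in every dimension $M\ge2$. Since $p_M>1/6$, Theorem 1(ii) improves both exponents in the regret bound of [9].

We prepare the proofs with several lemmas. The first collects two standard facts.

**Lemma 1** *Suppose $N$ experts each propose a point, based on the past, in each of $B\le T$ rounds. In each round, one uniformly chosen proposal is queried.*

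*(a) Exponential weights has expected total cost at most that of any fixed expert plus $C\bar C\sqrt{BN\ln N}$.*

*(b) Suppose the proposals are fixed points. Let $\bar g$ be the average of the $B$ costs, and let $\hat g(y)$ be $N/B$ times the sum of the answers at $y$. With probability at least $1-T^{-4}$, all proposals satisfy $|\hat g(y)-\bar g(y)|\le C\bar C(\sqrt\iota+\iota)$, where $\iota=N\ln(NT)/B$.*

**Proof** Add $\bar C$ to each answer and weight it by $N$. The resulting loss estimates are unbiased for the shifted costs, are nonnegative, and have second moment at most $4N\bar C^2$. With learning rate $\alpha$, the bound of [13] is $\alpha^{-1}\ln N+2\alpha BN\bar C^2$, which gives (a). Part (b) is Bernstein's inequality for martingales with a union bound. ∎

In a stage of Algorithm 1, integration by parts shows that $F_tk_e(Y_t,[u])$ has conditional mean
$$\Phi_{t,e}([u])=\int\varphi_e(y)\langle\nabla g^t(z+Ay),\,u-z-Ay\rangle\,dy.$$
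This is affine and $L$-Lipschitz in $u$. The covariance of $\varphi_e$ is positive definite, so (1) gives a constant $c_1>0$ with
$$\Phi_{t,e}([\mu^*(t)])\le-c_1\lambda^2.\tag{3}$$

Put $S_{m,e}=\sum_{t\le m}\Phi_{t,e}$. Let $\mathcal E$ be the event that $|\hat g-\bar g|\le\eta H/2$ for all estimates in Algorithm 2, and that in every stage of every run
$$|\hat S_{m,e}(\xi)-S_{m,e}(\xi)|\le\sigma\sqrt m\,(1+\|\xi\|)\quad\text{for all }m,e,\xi.\tag{4}$$
Lemma 1(b), together with Azuma's inequality for the $M+1$ coefficients in (4), gives $\mathbb P(\mathcal E)\ge1-1/T$. We take $\sigma$ large enough also to bound the slope of each single term $F_tk_e(Y_t,\cdot)$.

**Lemma 2** *On $\mathcal E$, Algorithm 1 finishes in its allotted period. Let $\Delta$ be the path length of the minimizers in that period, and let $x$ be any one of them. A ball report satisfies*
$$\|x-z\|\le C\rho(1+\Delta/W),\tag{5}$$
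*and a slab report satisfies*
$$|\langle\nu,x-z\rangle|\le C(W+\Delta).\tag{6}$$
*If $W=\rho^2$, then (5) holds for either report.*

**Proof** Put $C_2=111M^3$ and $\epsilon=1/(6C_2)$. Choose $C_3$ with $c_1C_3>1+16M(2C_2+1)$, and let $C_4=2C_3/\epsilon^2$. Then $m\le2C_3\Theta/\lambda^2$ and $\sigma\sqrt m\le\epsilon\Theta$ throughout each stage. The bodies are nested, so $w_k\le Mw_j$ and $\lambda_k\le M\lambda_j$ for stages $j\le k$.

*Step 1: effect of the drift.* While the threshold has not been reached, every $\hat S_{m,e}$ is below $2\Theta$ on $\frac12\mathbb B$. By (2), $\hat S_{m,e}(e/4)\ge-2(2M-1)\Theta$. Since $e/4+\frac14\mathbb B\subset\frac12\mathbb B$,
$$\|\nabla\hat S_{m,e}\|\le16M\Theta.\tag{7}$$
Allowing for the last term and for (4), we get $\|\nabla S_{m,e}\|\le18M\Theta$ throughout the stage. With $\xi_t=[\mu^*(t)]$, summation by parts gives
$$S_{m,e}([x])=\sum_{t\le m}\Phi_{t,e}(\xi_t)+\langle\nabla S_{m,e},[x]-\xi_m\rangle+\sum_{t<m}\langle\nabla S_{t,e},\xi_{t+1}-\xi_t\rangle.$$
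Using (3), (4) and $\|A^{-1}\|=1/w$, we obtain
$$\frac{\hat S_{m,e}([x])}{\Theta}\le-\frac{c_1\lambda^2m}{\Theta}+\frac{36M\Delta}{w}+\epsilon(1+\|[x]\|).\tag{8}$$

*Step 2: position of $x$.* We show by induction that at every stage $k$ that is reached,
$$\|[x]\|\le C_2(1+\Delta/w_k).\tag{9}$$
Let $q=37M^2(1+\Delta/w_k)$. For $j<k$, (8) and the induction hypothesis give $f_j(x)\le37M(1+\Delta/w_j)\le q$. The run has not aborted, so some $x^\circ\in\Lambda$ has $f_j(x^\circ)\le1$ for all $j<k$. Hence both $x^\circ$ and $x^\circ+(x-x^\circ)/q$ lie in $K_k$. It follows that $\|[x]\|\le M+2Mq\le3Mq$, which is (9).

*Step 3: aborting implies $w_k<72M^2\Delta$.* Suppose $w_k\ge72M^2\Delta$. In each stage $j\le k$, (8) and (9) give
$$\hat S_{m,e}([x])/\Theta\le1-c_1\lambda^2m/\Theta.$$
So $x$ belongs to the core, which is therefore nonempty. If the time limit passed without the threshold being reached, choose by (2) an $e$ with $\hat S_{m,e}(e/4)\ge0$. Then (7) gives $\hat S_{m,e}([x])/\Theta\ge-16M(2C_2+1)$, contradicting the choice of $C_3$.

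*Step 4: thickness and duration.* Let $k\ge1$ and $r=c\min_{j<k}\lambda_j^2$. Take $u\in\Lambda$ with $\|u-x^\circ\|\le r$. If $u\in K_j$ with $j<k$, then by (4)
$$f_j(u)\le1+2LC_3r/\lambda_j^2+2\epsilon(1+M)\le2.$$
By induction, $K_k\supset\Lambda\cap(x^\circ+r\mathbb B)$. This set contains $x^\circ+r(\Lambda-x^\circ)$, and so it contains a ball of radius $cr$. Since $\lambda_j\ge\max\{\rho,\lambda_k/M\}$ for $j<k$,
$$w_k\ge c\max\{\rho,\lambda_k\}^2.\tag{10}$$
This also holds for $k=0$.

In normalized coordinates, each accepted cut removes half of a ball of radius $1/2$ contained in $\mathbb B$. It therefore removes at least a fraction $\frac12(2M)^{-M}$ of the volume. By (10) there are at most $C\ln T$ stages. Each takes at most $C\sigma^2\rho^{-4}$ rounds.

*Step 5: the reports.* A ball report has $\lambda\le\rho$ and $w>W$, so (9) gives (5). A slab report has $w\le C(W+\Delta)$, so (9) gives (6). If also $W=\rho^2$, then (9) and (10) give
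$$\|x-z\|\le C\big(\sqrt w+\Delta/\sqrt w\big)\le C\big(\rho+\sqrt\Delta+\Delta/\rho\big)\le C\rho(1+\Delta/W).\qquad∎$$

The next lemma shows that the penalty $V$ is small at the minimizer on average, and that the nets are small.

**Lemma 3** *There are deterministic numbers $Z(t)$ with $\sum_tZ(t)\lesssim T$ such that, on $\mathcal E$,*
$$\|z_0(t)-\mu^*(t)\|\le Cv^{1/6}Z(t),\qquad V(\mu^*(t))\le CHZ(t),\tag{11}$$
*where $V$ is formed from the reports in force at time $t$. Moreover, $|\mathcal N_s|\le N$ for a deterministic $N\lesssim H^3/v$. Consequently $B\lesssim H/v$.*

**Proof** Let $\Delta_k(t)$ be the path length from the start of the previous period of scale $k$ to time $t$. In the first period put $\Delta_k(t)=1$. Then
$$\sum_t\Delta_k(t)\le3\tau(\rho_k)\Gamma\lesssim W_kT.$$
So $Z(t)=1+\sum_k\Delta_k(t)/W_k$ has the required sum. Since $W_k\le32\rho_k$, (5) and (6) remain true with $x=\mu^*(t)$ and $\Delta=\Delta_k(t)$. Together with $W_0=\rho_0^2$, $W_{k+1}=16W_k$ and $W_{k^*}\ge\rho_{k^*}$, this gives (11).

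For $q=1,2,4,\dots\le C/H$, consider the set $\{u\in\Lambda:qH\le H+V_s(u)<2qH\}$. Since $|\nu_l|\le1/\sqrt2$, it lies in a box with one side $CqH$, one side $Cq(W_k+H)$, and $M-2$ sides $Cq(\rho_k+H)$. Covering each such set at resolution $c\eta qH$ gives
$$|\mathcal N_s|\lesssim(1+v\rho_k^{-4}/H)(1+\rho_k/H)^{M-2}.$$
The right side is convex in $\ln\rho_k$, so it suffices to bound it at $\rho_k=v^{1/6}$ and $\rho_k=v^{1/5}/2$. As $H\ge v^{1/3}$, it is at most
$$C\big[1+(v^{1/6}/H)^{M-2}+(v^{1/5}/H)^{M-1}\big].$$
The three terms in brackets are at most $H^3/v$ because, respectively, $p_M\le\frac13$, $p_M\le\frac{M+4}{6M+6}$ and $p_M\le\frac{M+4}{5M+10}$. ∎

Now fix a block of Algorithm 2. Let $x$ be its first minimizer, $\Delta$ its path length, $\bar g$ its average cost, and $g^*$ the average of its minimum values. Define
$$\omega=H+L\Delta+V(x),\qquad s^*=x_l,\qquad\gamma(s)=\min_{u\in\Lambda}\{\bar g(u)+V_s(u)\}-g^*\ge0,$$
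$$\delta^\flat=\frac\ell{2r}\Big(\gamma(s_1)-\gamma(s_2)-2\eta\big(2H+\gamma(s_1)+\gamma(s_2)\big)\Big)_+.$$
Given the history before the block, $\gamma$ and $\omega$ are deterministic. The following lemma says that a bad anchor moves, and that its moves are nearly always in the right direction.

**Lemma 4** *(a) On $\mathcal E$ we have $\delta\ge\delta^\flat$, and the update changes $|a_l-s^*|$ by at most $2\omega-\delta$.*

*(b) We always have $\gamma(a_l)\lesssim\omega+\mathbb E[\delta^\flat\mid\text{history before the block}]$.*

**Proof** The function $\gamma$ is $1$-Lipschitz, and $\gamma(s^*)\le\omega$. For $y\in\Lambda$ and $\theta\in[0,1]$, monotonicity along rays gives
$$g^t(x+\theta(y-x))\le g^t\big(\mu^*(t)+\theta(y-\mu^*(t))\big)+(1-\theta)L\Delta\le g^t(y)+(1-\theta)L\Delta.$$
Also, $V_s(u)$ is nonnegative and jointly convex in $(u,s)$. Hence
$$\gamma(s^*+\theta(s-s^*))\le\gamma(s)+(1-\theta)\omega.\tag{12}$$

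(a) Let $y$ attain the minimum defining $\gamma(s)$, and put $X=H+V_s(y)\le H+\gamma(s)$. Since $V_s$ is $3$-Lipschitz, the net point $y'$ nearest to $y$ satisfies
$$\bar g(y')+V_s(y')-g^*\le\gamma(s)+\eta X/4,\qquad 3X/4\le H+V_s(y')\le5X/4.$$
Every $u\in\Lambda$ satisfies $\bar g(u)+V_s(u)-g^*\ge\max\{\gamma(s),V_s(u)\}$. With $|\hat g-\bar g|\le\eta H/2$, these facts give, for $s\in\{s_1,s_2\}$,
$$\gamma(s)-2\eta(H+\gamma(s))\le U^-(s)-g^*\le\gamma(s)\le U^+(s)-g^*\le\gamma(s)+2\eta(H+\gamma(s)).$$
Thus $\delta^\flat\le\delta\le\frac\ell{2r}(\gamma(s_1)-\gamma(s_2))_+\le\ell/2$.

By symmetry, let the drawn sign be $+$. If $s^*\ge a_l+\ell/2$, the distance decreases by $\delta$. Otherwise $s^*<s_1<s_2$ and $s_2-s^*\ge\ell/2$. Then (12) gives $\gamma(s_1)-\gamma(s_2)\le2r\omega/\ell$, so $\delta\le\omega$. The distance increases by at most $\delta\le2\omega-\delta$. The projection does not increase it.

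(b) By symmetry, let $a_l\le s^*$. Put $J=C\ln T$, and choose the constant in $\eta$ so that $\eta\le1/(64J)$. We may assume $\gamma(a_l)\ge40J\omega$, and then $s^*-a_l\ge39H$.

Partition $[a_l+8H,\,s^*-8H]$ geometrically into at most $J$ intervals, each no longer than one eighth of its distance to $\{a_l,s^*\}$. Across the whole range, $\gamma$ drops by at least $\gamma(a_l)-17\omega\ge\gamma(a_l)/2$. So one interval $[\alpha,\beta]$ has $\gamma(\alpha)-\gamma(\beta)\ge\gamma(a_l)/(2J)$.

Let $r$ be the least element of $\mathcal D$ with $r\ge2(\beta-\alpha)$. It is at most half the distance from $[\alpha,\beta]$ to $\{a_l,s^*\}$. For $s_1\in[\alpha-r/2,\alpha]$ we therefore have $s_1-a_l\in[r,1]$ and $s_2=s_1+r\in[\beta,s^*]$. By (12), the bracket in $\delta^\flat$ is then at least
$$\frac{\gamma(a_l)}{2J}-2\omega-4\eta(\gamma(a_l)+2\omega)\ge\frac{\gamma(a_l)}{4J}.$$
The intervals $[\ell,2\ell]$ with $\ell\in\mathcal D$ and $\ell\ge r$ cover $[r,1]$. The density $1/\ell$ of $b$ cancels the factor $\ell$ in $\delta^\flat$. Integrating over these $s_1$ shows that the conditional mean of $\delta^\flat$ is at least $\gamma(a_l)/(32J|\mathcal D|^2)$. ∎

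**Proof of Theorem 1** By Section 2.3, it suffices to treat the centralized procedures. Part (i) follows by summing (11), since the complement of $\mathcal E$ contributes at most $1$.

For (ii), index the complete blocks by $j$. The other rounds cost at most $2BL\lesssim H/v\le HT$. In block $j$, the net $\mathcal N_{a_l}$ contains a point with $\bar g-g^*\le\gamma_j(a_l)+H$. Apply Lemma 1(a) conditionally on the history before the block, and then Lemma 4(b). This gives
$$\mathbb ER_i(T)\lesssim HT+B\,\mathbb E\sum_j(\omega_j+\delta_j^\flat).$$
Consider the $\ell_1$ distance between the anchor and the first minimizer of the current block. It starts at most $M$, and the minimizers increase it by at most $\sqrt M\,\Gamma$ in total. So on $\mathcal E$, Lemma 4(a) gives
$$\sum_j\delta_j^\flat\le M+\sqrt M\,\Gamma+2\sum_j\omega_j.$$
Both $\omega_j$ and $\delta_j^\flat$ are bounded, so the complement of $\mathcal E$ is negligible. Each time is a block start with probability at most $1/B$, so (11) gives
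$$B\,\mathbb E\sum_j\omega_j\le HT+BL\Gamma+CH\sum_tZ(t)+C.$$
Since $B\Gamma\lesssim HT$, the regret is $\lesssim HT=T^{1-p_M}\Gamma^{p_M}$.

If $\Gamma$ is unknown, run Algorithm 2 for the budgets $\min\{2^k,T\}$ and combine the copies by Lemma 1(a). This uses $O(\ln^2T)$ queries per round and adds $\lesssim\sqrt T$ to the regret. ∎

We turn to the lower bounds. Agent 1 holds the whole cost, and its observations are $\pm C_1$ with the required mean. The other agents observe $0$. By conditioning on its seed, we may take the algorithm to be deterministic. From now on $v=c\Gamma/T$, and $\kappa>0$ is a small constant. All means will lie in $[-C_1/2,C_1/2]$, so changing a mean by $x$ contributes Kullback–Leibler divergence at most $Cx^2$.

**Lemma 5** *Consider a window of $\mathcal T=\lceil\rho/v\rceil$ rounds in either of two cases:*

*(A) $\rho=v^{1/5}$, with a parameter $u\in c\rho\mathbb B$;*

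*(B) $\rho=v^{1/6}$, with a parameter $u\in[-\beta\rho,\beta\rho]^{M-1}$, for a suitable $\beta\le1$ with $\beta\gtrsim1$.*

*For each $u$ there is a random sequence of smooth functions $Q_t$ on $\Lambda$ with $\nabla^2Q_t\succeq3I$ and $|Q_t|+\|\nabla Q_t\|\le C$. Their minimizers $x_t$ lie in $\rho\mathbb B\subset\operatorname{int}\Lambda$ and travel at most $Cv\mathcal T$. In case (A), $x_t=u$. In case (B), the first $M-1$ coordinates of $x_t$ equal $u$. If $\mathbb P_u$ is the law of the transcript when the answers have mean $\kappa Q_t$, then $\mathrm{TV}(\mathbb P_u,\mathbb P_0)\le1/8$ for every algorithm.*

**Proof** Let $\chi$ be a smooth cutoff, equal to $1$ on $\mathbb B$ and supported in $2\mathbb B$.

(A) Take $Q_t(y)=2\|y\|^2-4\chi(y/\rho)\langle u,y\rangle$. The second term has Hessian $O(\|u\|/\rho)$ and size $O(\rho^2)$. The divergence between $\mathbb P_u$ and $\mathbb P_0$ is thus at most $C\kappa^2\rho^4\mathcal T\le C\kappa^2$, and Pinsker's inequality applies.

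(B) Let $c_0$ be a small constant, and set
$$k=\lceil\log_2(8T)\rceil,\qquad\Omega_j=\frac{\pi(k+1)}{c_0}(2k+1)^j,\qquad\beta=c_0\Omega_{M-1}^{-2}.$$
Write $u_j=\beta\rho\cos\alpha_j$. Split the window into epochs of $\lceil\rho^{-4}\rceil$ rounds, the last possibly shorter. In each epoch draw a fresh $\theta$, the average of $k+1$ independent uniform variables on $[-c_0,c_0]$. Define a curve $\psi:\mathbb R\to\mathbb R^{M-1}$ by
$$\psi_j(Y)=\beta\cos\big(\alpha_j+\Omega_j(Y-\theta)\big).$$
Let $\Psi$ be smooth, convex and Lipschitz, with $\Psi(Y)=Y^2$ for $|Y|\le2$. In the coordinates $y=(\rho X,\rho^2Y)$, put $Q^\circ=2\|y\|^2+\rho^2\Psi(Y)$ and
$$Q_t=Q^\circ+\rho^2\chi(X,Y)\big(2\|\psi(Y)\|^2-4\langle X,\psi(Y)\rangle-2(1+2\rho^2)\theta Y\big).\tag{13}$$

In the variables $(X,Y)$, the function $(Q_t-Q^\circ)/\rho^2$ is supported in $2\mathbb B$ and has $C^2$ norm $O(c_0)$. The function $(Q^\circ-\frac32\|y\|^2)/\rho^2$ is convex, with Hessian at least $I$ on $2\mathbb B$. So $Q_t-\frac32\|y\|^2$ is convex. The factors $\rho^2$ keep the value and gradient in $y$ bounded.

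For $(X,Y)\in\mathbb B$,
$$Q_t/\rho^2=2\|X-\psi(Y)\|^2+(1+2\rho^2)(Y-\theta)^2+\text{const}.$$
Hence $x_t=(u,\rho^2\theta)$. The path length in the window is at most $2c_0\rho^2\cdot\rho^4\mathcal T\le Cv\mathcal T$.

Fix an epoch and the history before it. Take as reference the law under which the answers $C_1\zeta_t$, with $\zeta_t=\pm1$, have mean $\kappa Q^\circ$. Given $\theta$, the likelihood ratio is $\prod_t(1+\varepsilon_t)$, where
$$\varepsilon_t=\frac{\kappa\zeta_t(Q_t-Q^\circ)(y_t)}{C_1+\kappa\zeta_tQ^\circ(y_t)}$$
and $y_t$ is the query. Under the reference law, the $\varepsilon_t$ are martingale differences bounded by $C\kappa\rho^2$.

Expand the product as $\sum_dE_d$, where $E_d$ is the elementary symmetric polynomial of degree $d$ in the $\varepsilon_t$. Its partial versions satisfy $E_d^{(t)}=E_d^{(t-1)}+\varepsilon_tE_{d-1}^{(t-1)}$. Orthogonality of the increments and induction on $d$ give
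$$\mathbb E[E_d^2]\le\big(\lceil\rho^{-4}\rceil C^2\kappa^2\rho^4\big)^d\le4^{-d}.\tag{14}$$

For a fixed transcript, (13) shows that $\varepsilon_t$ is a linear combination of $1$, $\theta$, $e^{\pm\mathrm i(\alpha_j-\Omega_j\theta)}$ and $e^{\pm2\mathrm i(\alpha_j-\Omega_j\theta)}$. The coefficients do not depend on $(\alpha,\theta)$. For $d\le k$, therefore, $E_d$ is a combination of terms
$$\theta^q\exp\Big(\mathrm i\sum_jn_j(\alpha_j-\Omega_j\theta)\Big),\qquad q\le k,\quad n_j\in\mathbb Z,\quad|n_j|\le2k.$$
Unless all $n_j$ vanish, $\sum_jn_j\Omega_j$ is a nonzero integer multiple of $\Omega_0$. The characteristic function of $\theta$ has a zero of order $k+1$ at every such multiple, so these terms have mean zero over $\theta$.

Thus the $\theta$-average of $\sum_{d\le k}E_d$ does not depend on $u$. By (14), the laws of the epoch for any two parameters are within $\sum_{d>k}2^{-d}=2^{-k}$ in total variation. Coupling the epochs one after another gives $\mathrm{TV}(\mathbb P_u,\mathbb P_0)\le T2^{-k}\le1/8$. ∎

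**Proof of Theorem 2** Concatenate windows from Lemma 5 with independent parameters. For large $T$ we have $\mathcal T\le T$, so complete windows cover at least half of the horizon. The total path length is at most $CvT\le\Gamma$. It suffices to bound the average loss in one window, given the earlier windows. Some fixed realization of the costs then does at least as badly as the average.

*Tracking.* Use case (B) with $g^t=\kappa Q_t$ and $u=\pm\beta\rho(1,\dots,1)$, each sign having probability $1/2$. The two transcript laws are within $1/4$ in total variation. So the expected error in each round is at least $c\beta\rho\gtrsim v^{1/6}$.

*Regret.* Let $0<h\le1$. In each round, an independent fair coin selects $g^t$ to be one of
$$2\kappa\big(Q_t(y)-\|y-x_t\|^2\big),\qquad2\kappa\Big(\|y-x_t\|^2-h\big(1-\|y-x_t\|^2/h^2\big)_+^3\Big).\tag{15}$$
Both functions are $C^2$ and are minimized at $x_t$. Their values and gradients are at most $C\kappa$, uniformly in $h$. The first is $2\kappa$-strongly convex. The gradient of the second is $b(y)(y-x_t)$ with $b\ge4\kappa$. Moreover, $\langle p-x_t,q-p\rangle\ge0$ implies $\langle q-x_t,q-p\rangle\ge\|q-p\|^2$. So Assumptions 3 and 4 hold with $o_0=2\kappa$.

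Averaged over the coin, the mean answer equals $\kappa Q_t$ outside $x_t+h\mathbb B$, and differs from it by at most $\kappa h$ inside. Call the resulting transcript law $\mathbb P'_u$. A state outside this ball has expected regret at least $\kappa h$, because it is chosen independently of the current coin.

Take $h=c\rho^{(M+4)/(M+2)}$ in case (A), and $h=c\beta\rho^{(M+4)/(M+1)}$ in case (B). Draw $u$ uniformly from a maximal $3h$-separated set $\mathcal U$ of parameters. Its size is at least a constant times $(\rho/h)^M$ in case (A), and at least a constant times $(\beta\rho/h)^{M-1}$ in case (B). If the constant in $h$ is small, then in both cases
$$|\mathcal U|\ge\max\{32,\,h^2\mathcal T\}.$$
Let $O_u$ be the ball $u+h\mathbb B$ in case (A), and the cylinder $\{y:\|(y_1,\dots,y_{M-1})-u\|\le h\}$ in case (B). These sets are disjoint, and $O_u$ contains $x_t+h\mathbb B$ when the parameter is $u$.

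Let $n_u$ count the rounds in which $\mu_i(t)$ or the query of agent 1 lies in $O_u$. Put $\bar n=16\mathcal T/|\mathcal U|\le\mathcal T/2$. Since $\sum_un_u\le2\mathcal T$, the average over $u$ of $\mathbb P_0(n_u>\bar n)$ is at most $1/8$. By Lemma 5, the average of $\mathbb P_u(n_u>\bar n)$ is at most $1/4$.

Stop the transcript just before the answer in the round where the count first exceeds $\bar n$. For any fixed sequence $Q_t$, the divergence between the stopped laws with and without the well is at most $C\kappa^2h^2\bar n\le16C\kappa^2$. For small $\kappa$, Pinsker's inequality gives
$$\mathbb P'_u(n_u>\bar n)\le\mathbb P_u(n_u>\bar n)+1/4.$$
So with probability at least $1/2$, the state misses $O_u$ in at least half of the window. The expected regret in the window is at least $\kappa h\mathcal T/4$.

Summing over windows, cases (A) and (B) give expected regret
$$\gtrsim Tv^{(M+4)/(5M+10)}\qquad\text{and}\qquad\gtrsim Tv^{(M+4)/(6M+6)},$$
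respectively. The larger of these is $Tv^{p_M}$. ∎

## 4 An Example

Take $M=5$ and $\Gamma=1$, and ignore logarithmic factors. In case (B), the minimizer lies in a four-dimensional disc of radius $T^{-1/6}$ and thickness $T^{-1/3}$. If the minimizer stood still, Algorithm 1 would halve this radius in $T^{2/3}$ rounds. Moving it across the thickness once every $T^{2/3}$ rounds prevents this, at total path length $O(1)$.

The well in (15) has width and depth $T^{-1/4}$. It has $T^{1/3}$ possible positions in the disc, and each takes $T^{1/2}$ queries to check. The search therefore takes $T^{5/6}$ rounds, which is the length of a window. The agents pay $T^{-1/4}$ per round, or $T^{3/4}$ in total, and Algorithm 2 attains this order.

The regret exponents for bounded path length are as follows.

| $M$ | 2 | 3 | 4 | 5 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $1-p_M$ | $7/10$ | $18/25$ | $11/15$ | $3/4$ | $7/9$ | $5/6$ |
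| Worst case | (A) | (A) | both | (B) | (B) | (B) |

## 5 Conclusions

Without a Hessian bound, single-point feedback allows a network to track strongly pseudoconvex costs with error $T^{5/6}\Gamma^{1/6}$ and to attain dynamic regret $T^{1-p_M}\Gamma^{p_M}$. Neither rate can be improved beyond logarithmic factors. Below dimension four the hardest instance hides the minimizer in a ball, and above dimension four it hides it in a thin disc.

The results concern fixed dimension. The constants and the powers of $\ln T$ grow with $M$, and we have not optimized them. It remains open whether the same regret is attainable when cost is also charged at the query points.

## References

[1] Flaxman A D, Kalai A T, McMahan H B. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

[2] Agarwal A, Foster D P, Hsu D, Kakade S M, Rakhlin A. Stochastic convex optimization with bandit feedback. arXiv:1107.1744, 2011.

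[3] Zhao P, Wang G, Zhang L, Zhou Z H. Bandit convex optimization in non-stationary environments. *Journal of Machine Learning Research*, 2021, 22.

[4] Liu X, Baudry D, Zimmert J, Rebeschini P, Akhavan A. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.

[5] Kleinberg R. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.

[6] Nguyen N, Gaucher S, Vernade C. Non-stationary Lipschitz bandits. arXiv:2505.18871, 2025.

[7] Gao X, Li X, Zhang S. Online learning with non-convex losses and non-stationary regret. *AISTATS*, PMLR 84, 2018: 235–243.

[8] Lu K, Jing G, Wang L. Online distributed optimization with strongly pseudoconvex-sum cost functions. *IEEE Transactions on Automatic Control*, 2020, 65(1): 426–433.

[9] Yan X, Ma M, Lu K. Zeroth-order methods for online distributed optimization with strongly pseudoconvex cost functions. *Journal of Systems Science and Information*, 2024.

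[10] Lee J C H, Valiant P. Optimizing star-convex functions. *FOCS*, 2016. arXiv:1511.04466.

[11] Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999, 113: 221–253.

[12] Weinberger M J, Ordentlich E. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*, 2002, 48(7): 1959–1976.

[13] Auer P, Cesa-Bianchi N, Freund Y, Schapire R E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002, 32(1): 48–77.
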